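\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{Convergence of Two-Level LoRA Fine-tuning:\\A Short Proof via Joint Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the convergence theorem for PF2LoRA, the personalized federated fine-tuning algorithm of Hao, Wu, Payani, Lee and Liu. The theorem gives an $O(1/T)$ rate for the averaged squared hypergradient of a deterministic single-loop bilevel update. Its existing proof tracks the moving lower-level minimizer, which takes seven lemmas and a pair of coupled recursions.

We give a proof without tracking. Both levels minimize the same loss, and each iteration lowers that loss by at least a fixed multiple of the squared hypergradient. One telescoping sum then gives the theorem. The argument takes about a page and uses only the defining inequalities of smoothness and strong convexity. It covers the original step sizes, and more generally every lower-level step $\alpha\le 1/(4L)$ and upper-level step $\eta\le 1/L$, where $L$ is the smoothness constant of the loss.
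\end{abstract}

\section{Introduction}

Low-rank adaptation (LoRA) \citep{hu2021} fine-tunes a large model by training a small adapter while the pretrained weights stay fixed. When clients hold heterogeneous data, one adapter may not suit them all. PF2LoRA \citep{hao2025} therefore trains a common adapter $x$ together with a client-specific adapter $y$, and treats the training as a bilevel problem with upper-level objective $\Phi(x)=f(x,y^*(x))$, where $y^*(x)$ minimizes the loss $f(x,\cdot)$. The main theorem of that paper (Theorem~7.2 there) concerns one machine with exact derivatives. It states that $\frac1T\sum_{t<T}\|\nabla\Phi(x^t)\|^2=O(1/T)$.

A natural way to prove such a result is to show that $\Phi$ decreases up to an error, and to control the error by the distance $\|y^t-y^*(x^t)\|$. This is the route of \citet{hao2025}, whose proof is the only earlier one that we know. It has two costs. (1) The target $y^*(x^t)$ moves by an amount that depends on the hypergradient, so the two estimates feed into each other. (2) Closing this loop requires a small upper-level step, chosen as the minimum of four expressions.

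In this paper, we measure progress by the loss $f(x^t,y^t)$ itself. We show that
\[
\|\nabla\Phi(x^t)\|^2\le K\big(f(x^t,y^t)-f(x^{t+1},y^{t+1})\big)\qquad\text{for every }t,
\]
with an explicit constant $K$. Our contributions are the following.
\begin{itemize}
\item We prove the full theorem from two short lemmas, both proved here. The proof needs no implicit function theorem, no Lipschitz bound for $y^*$ or $\nabla\Phi$, no contraction of the lower-level step, and no error recursion.
\item The same argument allows $\eta$ to be as large as $1/L$, independently of $\alpha$ and of the condition number. It also covers parameter values for which the stated step size does not meet a contraction condition needed in the original proof (Appendix~\ref{app:compare}).
\end{itemize}

\section{Related Work}

\noindent\textbf{Bilevel Optimization.} Hypergradient methods with a strongly convex lower level are commonly analyzed through the distance to the lower-level minimizer \citep{ghadimi2018,ji2021}, and \citet{hao2025} adapt the proof of \citet{ji2021}. The PF2LoRA update is an instance of single-loop iterative differentiation. When the two levels have different objectives, this method can have a nonvanishing error \citep{ji2022,zhou2026}, so the general bounds do not give the theorem. In contrast to these analyses, ours relies throughout on the two objectives being equal.

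\medskip
\noindent\textbf{Descent on a Joint Loss.} The tools we use are classical. They are the descent argument for block gradient methods \citep{beck2013} and gradient methods with errors \citep{bertsekas2000}, the pairing of sufficient decrease with a relative error bound \citep{attouch2013}, and the formula for the gradient of a minimum \citep{danskin1967}. \citet{ablin2020} compare estimators of that gradient. Two works are closest to our argument. \citet{pillutla2022} analyze updates of shared and personal parameters by descent on the joint loss, and bound its two partial gradients; their updates have no second-order term. \citet{parsa2026} study a constrained LoRA problem with a one-step unrolled gradient of the form used here. They compare it with the partial gradient of the joint loss to obtain convergence to a joint critical point. What we add is the observation that these ideas give a direct proof of the hypergradient rate for PF2LoRA.

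\section{Preliminaries}

This section recalls the problem, the update and the step sizes from Section~7 of \citet{hao2025}. Vector norms are Euclidean and matrix norms are operator norms. We write $L$ for their smoothness constant $L_{f,1}$, $\mu$ for the strong convexity constant, and $\kappa=L/\mu\ge1$.

\medskip
\noindent\textbf{Bilevel problem.} For a loss $f:\mathbb R^{d_x}\times\mathbb R^{d_y}\to\mathbb R$, the problem is
\begin{equation}\label{eq:problem}
\min_x\ \Phi(x):=f(x,y^*(x))\quad\text{(UL)},\qquad\text{s.t.}\quad y^*(x)=\arg\min_y f(x,y)\quad\text{(LL)}.
\end{equation}

\noindent\textbf{PF2LoRA update.} Starting from any $(x^0,y^0)$, the iterates are
\begin{equation}\label{eq:update}
\begin{aligned}
y^{t+1}&=y^t-\alpha\nabla_y f(x^t,y^t),\\
h^t&=\nabla_x f(x^t,y^{t+1})\pm\alpha\nabla_{xy}f(x^t,y^t)\nabla_y f(x^t,y^{t+1}),\\
x^{t+1}&=x^t-\eta h^t.
\end{aligned}
\end{equation}
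The plus sign appears in Section~7 of \citet{hao2025}, and the minus sign in their Algorithm~1 and their proof. We treat both at once.

\medskip
\noindent\textbf{Original step sizes.} With $L_\Phi=L+L^2/\mu$ and $N=25L^4(4\kappa+1)/(16\mu^2)$, their theorem prescribes
\begin{equation}\label{eq:steps}
\alpha=\frac1{4L},\qquad
\eta=\min\left(\frac{\mu^2}{5L^3\sqrt{4\kappa-\frac1{4\kappa}}},\ \frac1{8L_\Phi},\ \sqrt{\frac1{16N}},\ \sqrt[3]{\frac1{81NL_\Phi}}\right).
\end{equation}

\section{Theoretical Justification}

We analyze \eqref{eq:update} under the following conditions.

\begin{assumption}\label{ass:main}
(i) $f$ is bounded below, and $\Phi(x^0)-\inf_x\Phi(x)\le\Delta$; (ii) $f(x,\cdot)$ is $\mu$-strongly convex for every $x$; (iii) $\nabla f$ is $L$-Lipschitz jointly in $(x,y)$; (iv) $f$ is twice differentiable.
\end{assumption}

\noindent\textbf{Remark}: This is Assumption~7.1 of \citet{hao2025} without the Lipschitz condition on the Hessian. Item (iv) serves only to define $\nabla_{xy}f$. Since this matrix is a block of the Hessian, item (iii) gives $\|\nabla_{xy}f\|\le L$.

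\begin{theorem}[Convergence Guarantees]\label{thm:main}
Let Assumption~\ref{ass:main} hold, let $0<\alpha\le\frac1{4L}$ and $0<\eta\le\frac1L$, and put $R=\|y^0-y^*(x^0)\|$. For either sign in \eqref{eq:update} and every $T\ge1$,
\begin{equation}\label{eq:main}
\frac1T\sum_{t=0}^{T-1}\|\nabla\Phi(x^t)\|^2\le\left(\frac2\eta+\frac{5\kappa^2}{\alpha}\right)\frac{\Delta+LR^2/2}{T}.
\end{equation}
In particular, the left side is $O(1/T)$ for the step sizes \eqref{eq:steps}.
\end{theorem}

\noindent\textbf{Remark}: The last sentence is Theorem~7.2 of \citet{hao2025}. As in their proof, the hidden constant depends only on $L$, $\mu$, $\Delta$ and $R$. With $\alpha=1/(4L)$ and $\eta=1/L$, the right side of \eqref{eq:main} is at most $22\kappa^2L(\Delta+LR^2/2)/T$. For comparison, the original analysis has a term $\Delta/(\eta T)$, and \eqref{eq:steps} forces $1/\eta\ge9\kappa^{5/2}L$.

The proof is in Appendix~\ref{app:proof}. Its idea is that both $h^t$ and $\nabla\Phi(x^t)$ differ from $\nabla_xf(x^t,y^t)$ by at most a multiple of $\|\nabla_yf(x^t,y^t)\|$. The first difference is small enough that the decrease from the $y$-step pays for it, so $f$ drops by a weighted sum of its squared partial gradients. The second shows that this sum controls $\|\nabla\Phi(x^t)\|^2$.

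\section{Conclusion}

We proved the convergence theorem for PF2LoRA by viewing its update as inexact gradient descent on the loss shared by the two levels. This removes the need to track the lower-level minimizer, and with it the coupling between the step sizes. Like the original theorem, the result is for one machine with exact derivatives.

\section*{Impact Statement}

This note simplifies the analysis of an existing algorithm and introduces no new model or data.

\begin{thebibliography}{99}

\bibitem[Ablin et~al.(2020)]{ablin2020}
Ablin, P., Peyr\'e, G., and Moreau, T.
Super-efficiency of automatic differentiation for functions defined as a minimum.
\emph{arXiv:2002.03722}, 2020.

\bibitem[Attouch et~al.(2013)]{attouch2013}
Attouch, H., Bolte, J., and Svaiter, B.~F.
Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward-backward splitting, and regularized Gauss-Seidel methods.
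\emph{Mathematical Programming}, 137:91--129, 2013.

\bibitem[Beck \& Tetruashvili(2013)]{beck2013}
Beck, A. and Tetruashvili, L.
On the convergence of block coordinate descent type methods.
\emph{SIAM Journal on Optimization}, 23(4):2037--2060, 2013.

\bibitem[Bertsekas \& Tsitsiklis(2000)]{bertsekas2000}
Bertsekas, D.~P. and Tsitsiklis, J.~N.
Gradient convergence in gradient methods with errors.
\emph{SIAM Journal on Optimization}, 10(3):627--642, 2000.

\bibitem[Danskin(1967)]{danskin1967}
Danskin, J.~M.
\emph{The Theory of Max-Min and its Application to Weapons Allocation Problems}.
Springer, 1967.

\bibitem[Ghadimi \& Wang(2018)]{ghadimi2018}
Ghadimi, S. and Wang, M.
Approximation methods for bilevel programming.
\emph{arXiv:1802.02246}, 2018.

\bibitem[Hao et~al.(2025)]{hao2025}
Hao, J., Wu, Y., Payani, A., Lee, M., and Liu, M.
Personalized federated fine-tuning for heterogeneous data: An automatic rank learning approach via two-level LoRA.
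\emph{arXiv:2503.03920}, 2025.

\bibitem[Hu et~al.(2021)]{hu2021}
Hu, E.~J., Shen, Y., Wallis, P., Allen-Zhu, Z., Li, Y., Wang, S., Wang, L., and Chen, W.
LoRA: Low-rank adaptation of large language models.
\emph{arXiv:2106.09685}, 2021.

\bibitem[Ji et~al.(2021)]{ji2021}
Ji, K., Yang, J., and Liang, Y.
Bilevel optimization: Convergence analysis and enhanced design.
In \emph{International Conference on Machine Learning}, pp.~4882--4892, 2021.

\bibitem[Ji et~al.(2022)]{ji2022}
Ji, K., Liu, M., Liang, Y., and Ying, L.
Will bilevel optimizers benefit from loops.
\emph{arXiv:2205.14224}, 2022.

\bibitem[Parsa et~al.(2026)]{parsa2026}
Parsa, J., Simsar, E., Joudaki, A., Hofmann, T., and Teixeira, A.~M.~H.
SeqLoRA: Bilevel orthogonal adaptation for continual multi-concept generation.
\emph{arXiv:2605.22743}, 2026.

\bibitem[Pillutla et~al.(2022)]{pillutla2022}
Pillutla, K., Malik, K., Mohamed, A., Rabbat, M., Sanjabi, M., and Xiao, L.
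Federated learning with partial model personalization.
In \emph{International Conference on Machine Learning}, 2022.

\bibitem[Zhou et~al.(2026)]{zhou2026}
Zhou, Y., Shu, J., Luo, L., Liu, J., Meng, D., Dai, G., and Ye, H.
Sharper analysis of single-loop methods for bilevel optimization.
\emph{arXiv:2607.10263}, 2026.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

\subsection{Basic Lemma}

Integrating the $L$-Lipschitz gradient along a segment gives the usual bound, for $z=(x,y)$ and any $d$,
\begin{equation}\label{eq:smooth}
f(z+d)\le f(z)+\langle\nabla f(z),d\rangle+\tfrac L2\|d\|^2.
\end{equation}
By strong convexity, $y^*(x)$ exists, is unique, and satisfies $\nabla_yf(x,y^*(x))=0$. Moreover,
\begin{equation}\label{eq:sc}
0\le f(x,y)-\Phi(x)\le\frac{\|\nabla_yf(x,y)\|^2}{2\mu},
\qquad
\|y-y^*(x)\|\le\frac{\|\nabla_yf(x,y)\|}{\mu}.
\end{equation}
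For the first bound, minimize both sides of $f(x,y+v)\ge f(x,y)+\langle\nabla_yf(x,y),v\rangle+\frac\mu2\|v\|^2$ over $v$. The second follows from the strong monotonicity inequality $\mu\|y-y^*(x)\|^2\le\langle\nabla_yf(x,y),y-y^*(x)\rangle$.

\begin{lemma}[Hypergradient and partial gradients]\label{lem:hyper}
$\Phi$ is differentiable with $\nabla\Phi(x)=\nabla_xf(x,y^*(x))$, and for all $x,y$,
\[
\|\nabla\Phi(x)-\nabla_xf(x,y)\|\le\kappa\|\nabla_yf(x,y)\|.
\]
\end{lemma}

\begin{proof}
Fix $x$ and let $\bar y=y^*(x)$. Since $\nabla_yf(x,\bar y)=0$, we have $\|\nabla_yf(x',\bar y)\|\le L\|x'-x\|$ for every $x'$. So the first bound in \eqref{eq:sc} gives
\[
0\le f(x',\bar y)-\Phi(x')\le\frac{L^2}{2\mu}\|x'-x\|^2.
\]
Hence $f(\cdot,\bar y)-\Phi$ is differentiable at $x$ with gradient zero, which proves the formula for $\nabla\Phi(x)$. By the second bound in \eqref{eq:sc},
\[
\|\nabla_xf(x,\bar y)-\nabla_xf(x,y)\|\le L\|\bar y-y\|\le\kappa\|\nabla_yf(x,y)\|.\qedhere
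\]
\end{proof}

\subsection{Proof}

Write $f^t=f(x^t,y^t)$, $p^t=\nabla_xf(x^t,y^t)$ and $q^t=\nabla_yf(x^t,y^t)$.

\begin{lemma}[Joint descent]\label{lem:descent}
If $0<\alpha\le\frac1{4L}$ and $0<\eta\le\frac1L$, then $f^t-f^{t+1}\ge\frac\eta2\|p^t\|^2+\frac\alpha5\|q^t\|^2$.
\end{lemma}

\begin{proof}
Moving from $(x^t,y^t)$ to $(x^t,y^{t+1})$ changes each partial gradient by at most $\alpha L\|q^t\|$. Together with $\|\nabla_{xy}f\|\le L$, this gives, for either sign in \eqref{eq:update},
\begin{equation}\label{eq:error}
\|h^t-p^t\|\le\alpha L\|q^t\|+\alpha L(1+\alpha L)\|q^t\|\le\tfrac94\alpha L\|q^t\|.
\end{equation}
Therefore
\begin{align*}
f^{t+1}-f^t
&\overset{(i)}{\le}-\eta\langle p^t,h^t\rangle+\frac{L\eta^2}{2}\|h^t\|^2-\alpha\|q^t\|^2+\frac{L\alpha^2}{2}\|q^t\|^2\\
&\overset{(ii)}{\le}-\frac\eta2\|p^t\|^2+\frac\eta2\|h^t-p^t\|^2-\frac{7\alpha}{8}\|q^t\|^2\\
&\overset{(iii)}{\le}-\frac\eta2\|p^t\|^2-\Big(\frac78-\frac{81}{128}\Big)\alpha\|q^t\|^2,
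\end{align*}
where $(i)$ is \eqref{eq:smooth} with $d=(-\eta h^t,-\alpha q^t)$; $(ii)$ uses $\eta L\le1$, $\alpha L\le\frac14$ and the identity $\|h\|^2-2\langle p,h\rangle=\|h-p\|^2-\|p\|^2$; and $(iii)$ uses \eqref{eq:error} with $\frac\eta2(\frac94\alpha L)^2=\frac{81}{32}(\eta L)(\alpha L)\alpha\le\frac{81}{128}\alpha$. Finally, $\frac78-\frac{81}{128}=\frac{31}{128}>\frac15$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $K=2/\eta+5\kappa^2/\alpha$. Then
\[
\|\nabla\Phi(x^t)\|^2
\overset{(i)}{\le}\big(\|p^t\|+\kappa\|q^t\|\big)^2
\overset{(ii)}{\le}K\Big(\frac\eta2\|p^t\|^2+\frac\alpha5\|q^t\|^2\Big)
\overset{(iii)}{\le}K(f^t-f^{t+1}),
\]
where $(i)$ is Lemma~\ref{lem:hyper}, $(ii)$ is the Cauchy--Schwarz inequality, and $(iii)$ is Lemma~\ref{lem:descent}. The sum over $t<T$ is thus at most $K(f^0-\inf f)$. We have $\inf f=\inf\Phi$, and \eqref{eq:smooth} at $(x^0,y^*(x^0))$ gives $f^0\le\Phi(x^0)+LR^2/2$. This proves \eqref{eq:main}. The step sizes \eqref{eq:steps} are covered because $\alpha=1/(4L)$ and $\eta\le1/(8L_\Phi)\le1/L$.
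\end{proof}

\section{Comparison with the Original Constants}\label{app:compare}

This section is not needed for Theorem~\ref{thm:main}. The proof in \citet{hao2025} ends with an inequality whose right side is $1/T$ times
\begin{equation}\label{eq:theirs}
\frac{\Phi(x^0)-\inf\Phi}{\eta}+\Big(\frac12+\eta L_\Phi\Big)\frac{A^2R^2}{1-C},
\end{equation}
where $A^2=L^2(1+\alpha L)^2(1-\alpha\mu)$ and $C=1-\alpha^2\mu^2+2(1+\frac1{\alpha\mu})\kappa^2\eta^2A^2$. Their argument requires $C<1$.

\medskip
\noindent\textbf{The contraction condition.} If the first entry attains the minimum in \eqref{eq:steps}, substitution gives
\[
C=1-\frac1{16\kappa^2}+\frac1{8\kappa^2}>1.
\]
This case occurs: for $L=1$ and $\mu=\frac12$ we get $\eta^2=1/3150$ and $C=65/64$. The tracking argument then needs a smaller $\eta$ than the one stated. Theorem~\ref{thm:main} shows that the statement holds without any change.

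\medskip
\noindent\textbf{Dependence on the initialization.} In \eqref{eq:theirs}, $R^2$ is not multiplied by $1/\eta$. Our lemmas also give a bound of this form. By \eqref{eq:smooth}, Lemma~\ref{lem:hyper} and $\eta L\le1$,
\[
\Phi(x^{t+1})\le f(x^{t+1},y^*(x^t))\le\Phi(x^t)-\frac\eta2\|\nabla\Phi(x^t)\|^2+\frac\eta2\|h^t-\nabla\Phi(x^t)\|^2.
\]
Lemma~\ref{lem:hyper} and \eqref{eq:error} give $\|h^t-\nabla\Phi(x^t)\|\le(\kappa+\frac9{16})\|q^t\|\le2\kappa\|q^t\|$. Lemma~\ref{lem:descent} gives $\sum_t\|q^t\|^2\le\frac5\alpha(\Delta+LR^2/2)$. Summing, we obtain
\[
\sum_{t=0}^{T-1}\|\nabla\Phi(x^t)\|^2\le\frac{2\Delta}{\eta}+\frac{20\kappa^2}{\alpha}\Big(\Delta+\frac{LR^2}{2}\Big).
\]
Under \eqref{eq:steps} we have $\alpha=1/(4L)$ and $\eta\le1/(8\kappa^2L)$, so the right side is at most $12\Delta/\eta+40\kappa^2L^2R^2$. For this $\alpha$ and any $\eta$ with $C<1$, we have $A^2\ge L^2$ and $1-C\le1/(16\kappa^2)$, so the second term of \eqref{eq:theirs} is at least $8\kappa^2L^2R^2$. Taking $\Delta=\Phi(x^0)-\inf\Phi$, our bound is therefore no worse than \eqref{eq:theirs} up to an absolute constant.

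\end{document}
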